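# On the Generalization of Clipped and Reweighted Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient clipping, loss trimming and robust aggregation replace the average of per-example gradients with a data-dependent weighted sum. On smooth convex losses, this breaks the nonexpansiveness behind the dimension-free generalization theory of gradient descent. We show that a dimension-free guarantee survives, and we determine its rate. For $n$ examples, $L$-Lipschitz losses and total step size $\tau$, we prove that: (i) clipping at any threshold $C<L$ can make gradient descent maximally unstable after logarithmic time; (ii) its worst-case expected generalization gap is then of order $LC\tau/\sqrt n$, up to a factor $\sqrt{\log\log(L/C)}$; and (iii) over all rules that give no example more than $B$ times its uniform weight, the worst-case gap is $\Theta(L^2\tau\sqrt{\log(1+B)/n})$. The upper bound in (iii) holds even if an adversary chooses the weights after seeing the data. The main tool is a one-sided tail version of the Sudakov–Fernique inequality.

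## 1 Introduction

Gradient descent generalizes on smooth convex losses in every dimension. Uniform convergence over a ball cannot explain this, since it requires a sample size that grows with the dimension (Shalev-Shwartz et al., 2010; Feldman, 2016). The standard explanation is stability: gradient steps are nonexpansive, so changing one example changes the output only slightly (Hardt et al., 2016).

Many training methods give examples unequal weights. They shrink large gradients, discard outliers, or concentrate on hard examples. The weights depend on the iterate, and the resulting step need not be nonexpansive. This is true even of clipping, which Hardt et al. (2016) list among the operations that promote stability. To our knowledge, it has remained open whether multi-pass clipped gradient descent generalizes on general smooth convex losses at a rate that is independent of the dimension and polynomial in the training time.

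We answer this question affirmatively, within a formulation that allows arbitrary data-dependent weights. (i) We first show that uniform stability cannot give the answer: with clipping, one example can move the output by a constant fraction of the largest possible distance. (ii) We then show that the set of models reachable by reweighting has small Gaussian width, which gives generalization bounds for clipping and for every other rule in the formulation. (iii) Finally, we prove matching lower bounds. In the worst case, reweighting changes the factor $1/n$ in the expected gap to $1/\sqrt n$ and introduces no dependence on the dimension.

## 2 Related Work

Uniform stability was developed by Bousquet and Elisseeff (2002) and applied to gradient methods by Hardt et al. (2016) and, without smoothness, by Bassily et al. (2020). For generalized linear models, clipped gradients are gradients of another convex loss, but this fails in general (Song et al., 2021). Altschuler and Talwar (2022) point to the same obstruction in privacy analysis. Boudou et al. (2026) show that non-affine aggregation loses monotonicity and degrades stability. Stability bounds for clipped SGD are available for convex losses when the clipping bias is controlled (Zeng and Lei, 2026), and for population stationarity under heavy-tailed noise (Chen et al., 2026). Our bounds place no condition on the bias or on the number of passes.

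Other work controls the trajectory directly. London (2017) treats adaptive sampling through the divergence of the whole sampling distribution from a prior. Amir et al. (2022) show that unweighted gradient descent stays near its population trajectory, a property that fails in our Proposition 1. Closest in approach are Park et al. (2022), who cover the set that SGD can reach when its steps are piecewise strict contractions. We need no strict contraction and allow a continuum of weights.

Several ingredients of our proofs are known. Symmetrization over data-dependent sets appears in Foster et al. (2019) and Sachs et al. (2023). The interpolation in Appendix B comes from work on the Kneser–Poulsen problem (Alexander, 1985; Bezdek and Connelly, 2002). Lemma 1 is related to Gaussian change-of-variables formulas for monotone shifts (Üstünel and Zakai, 2000). The probe losses in Appendix D adapt a construction of Feldman (2016).

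## 3 Unified Formulation

Let $S=(z_1,\dots,z_n)$ be an i.i.d. sample. Unless stated otherwise, each loss $f(\cdot,z):\mathbb R^d\to\mathbb R$ is convex, $L$-Lipschitz and $M$-smooth. Fix a closed convex set $K$, possibly $\mathbb R^d$, and a starting point $x_0\in K$. Fix step sizes $0<\eta_t\le2/M$ and write $\tau=\sum_{t<T}\eta_t$. The batches $I_t\subseteq[n]$ have size $b$ and are chosen independently of $S$. Full batches, random batches and reshuffling are all allowed.

> **Reweighted Gradient Descent.** For a parameter $1\le B\le b$,
> $$x_{t+1}=\Pi_K\Big(x_t-\eta_t\sum_{i\in I_t}w_{t,i}\nabla f(x_t,z_i)\Big),\qquad 0\le w_{t,i}\le\frac Bb,\qquad\sum_{i\in I_t}w_{t,i}\le1.\tag{1}$$

The weights may depend on the entire sample in any way. Table 1 lists examples. We use *clipped gradient descent* for per-example clipping, as in Abadi et al. (2016), without added noise.

**Table 1.** Instances of Eq. (1). Here $g_i=\nabla f(x_t,z_i)$ and $\bar g$ is the batch mean.

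| Rule | Weight $w_{t,i}$ | $B$ |
|---|---|---|
| Plain SGD | $1/b$ | $1$ |
| Per-example clipping | $\min\{1,C/\lVert g_i\rVert\}/b$ | $1$ |
| Clipping the batch mean | $\min\{1,C/\lVert\bar g\rVert\}/b$ | $1$ |
| Line search returning $\hat\eta\le\eta_t$ | $\hat\eta/(\eta_tb)$ | $1$ |
| Discarding large losses | $0$ or $1/b$ | $1$ |
| Averaging the $k$ hardest examples | $0$ or $1/k$ | $b/k$ |
| Geometric median of the gradients | a point of the simplex | $b$ |
| Data-dependent example order ($b=n$) | a vertex of the simplex | $n$ |

We measure losses relative to the starting point and define
$$\operatorname{gap}_S(x)=\mathbb E_z\big[f(x,z)-f(x_0,z)\big]-\frac1n\sum_{i=1}^n\big[f(x,z_i)-f(x_0,z_i)\big].$$
This centering does not change the expected gap. The *uniform stability* of a deterministic method is the supremum of $|f(x_T(S),z)-f(x_T(S'),z)|$ over all $z$ and all samples $S,S'$ that differ in one example.

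## 4 Instability under Clipping

If $C\ge L$, clipping is never active. Full-batch gradient descent then has uniform stability and expected gap at most $2L^2\tau/n$, by the argument of Hardt et al. (2016). Both conclusions fail at every smaller threshold.

> **Proposition 1.** Let $0<C<L$. There are constants $c,c',n_0>0$, depending only on $\min\{L/C,3\}$, and a distribution over convex, $L$-Lipschitz, $M$-smooth losses on $K=\mathbb R^2$ with the following property. If $n\ge n_0$ and $M\tau\ge c'\ln(1+n)$, then full-batch clipped gradient descent with any constant step $\eta\le2/M$ has uniform stability at least $cLC\tau$, and
> $$\mathbb E\operatorname{gap}_S(x_T)\ge\frac{cLC\tau}{\sqrt n}.$$

Every clipped trajectory stays within distance $C\tau$ of $x_0$, so uniform stability never exceeds $2LC\tau$. The proposition shows that this trivial bound has the correct order.

The logarithmic delay is necessary. Clipped gradients are $M$-Lipschitz, so a one-step recursion bounds the stability, and hence the expected gap, by $2LC\tau e^{M\tau}/n$.

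In the construction, growth of one gradient coordinate reduces the clipped value of the other. The average of four such gradients repels the iterate from a line, and a small imbalance in the sample decides on which side it escapes. The proof is in Appendix A.

## 5 Effects of Reweighting on Generalization

Since nearby samples can have distant outputs, we study the set of all possible outputs. For a nonempty bounded set $A\subset\mathbb R^d$ and a standard Gaussian vector $\gamma$, write
$$h_A(\gamma)=\sup_{x\in A}\langle\gamma,x\rangle,\qquad W(A)=\mathbb E\,h_A(\gamma).$$

**Gaussian Width.** By the Sudakov–Fernique inequality, a nonexpansive map $\Phi$ cannot increase the width $W$. A reweighting rule, however, may apply $\Phi$ at some points and leave others in place. We must therefore control $W(A\cup\Phi(A))$, which depends on the upper tail of $h_{\Phi(A)}-h_A$.

> **Proposition 2.** Let $\Phi:A\to\mathbb R^d$ be nonexpansive, with $\|\Phi(x)-x\|\le\delta$ for all $x\in A$. Then for every $s\ge0$,
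> $$\mathbb E\exp\Big(s\big[h_{\Phi(A)}(\gamma)-h_A(\gamma)\big]\Big)\le\exp\Big(\frac{\pi^2s^2\delta^2}{8}\Big).$$

The bound involves neither the dimension nor the diameter of $A$. As a result, one reweighted step increases the width by an amount proportional to the length of that step. The proof is in Appendix B.

**Arbitrary Weights.** Let $\mathcal H(S)$ be the convex hull of all iterates that Eq. (1) can produce from $S$, over all admissible weights. It contains the last iterate, every early-stopped iterate and every average of iterates, for all rules at once.

> **Proposition 3.** In every dimension,
> $$\mathbb E\sup_{x\in\mathcal H(S)}\operatorname{gap}_S(x)\le6L^2\tau\sqrt{\frac{\ln(1+2B)}{n}}.$$
> For every $\nu>0$, with probability at least $1-e^{-\nu}$, the supremum is at most this bound plus $3L^2\tau\sqrt{\nu/n}$. Both statements also hold for $-\operatorname{gap}_S$.

At a single fixed point at distance $L\tau$ from $x_0$, the gap can already fluctuate by $L^2\tau/\sqrt n$. For constant $B$, the entire reachable set obeys a bound of the same order.

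**Clipping.** For clipping, one factor of $L$ can be replaced by the threshold.

> **Proposition 4.** Let $0<C\le L$, and let $\mathcal H_C(S)$ be the convex hull of the iterates of clipped gradient descent. In every dimension,
> $$\mathbb E\sup_{x\in\mathcal H_C(S)}\operatorname{gap}_S(x)\le12LC\tau\sqrt{\frac{\ln\big(3+2\log_2(L/C)\big)}{n}}.$$
> With probability at least $1-e^{-\nu}$, the supremum is at most this bound plus $3LC\tau\sqrt{\nu/n}$. Both statements also hold for $-\operatorname{gap}_S$.

Together with Proposition 1, this determines the rate. For every fixed ratio $L/C>1$, once $M\tau$ exceeds a constant multiple of $\ln n$, the worst-case expected gap of full-batch clipped gradient descent is $\Theta(LC\tau/\sqrt n)$. Propositions 3 and 4 are proved in Appendix C.

**Sharpness.** The dependence on $B$ in Proposition 3 is optimal. For arbitrary weights with $B=1$, a bounded domain does not improve the rate either.

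> **Proposition 5.** There is an absolute constant $c>0$ such that the following holds for $b=n\ge256$ and $M\tau\ge100$. In each case, there are a dimension, a loss distribution and a rule of the form (1) that attain the stated bound.
>
> (a) For $K=\mathbb R^d$ and any $1\le B\le n$, $\quad\mathbb E\operatorname{gap}_S(x_T)\ge cL^2\tau\sqrt{\ln(1+2B)/n}$.
>
> (b) For $B=1$ and $K$ a ball of radius $D\ge100L/M$ around $x_0$, $\quad\mathbb E\operatorname{gap}_S(x_T)\ge c\min\{L^2\tau/\sqrt n,\ LD\}$.

Part (b) matches the smaller of Proposition 3 and the trivial bound $2LD$. The rules in the proof, given in Appendix D, choose their weights once and keep them fixed.

**Nonsmooth Losses.** Smoothness can be removed at the cost of one additive term.

> **Proposition 6.** Suppose the losses are only convex and $L$-Lipschitz. Run Eq. (1) with any subgradients and any fixed positive step sizes. Then Proposition 3 holds with $5L^2(\sum_t\eta_t^2)^{1/2}$ added to its bounds.

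A term of this form is needed even for unweighted gradient descent (Amir et al., 2021). The proof is in Appendix E.

## 6 Conclusion

On smooth convex losses, clipping can destroy uniform stability while preserving dimension-free generalization. The guarantee extends to every reweighting rule of the form (1), because the Gaussian width of the reachable set grows at most linearly in the total step size. The resulting rate is optimal for this class of rules, and for clipping itself at every fixed ratio $L/C>1$.

## Limitations

We bound the generalization gap, not the optimization bias that reweighting may introduce. The formulation excludes momentum and coordinate-wise rules such as Adam. The lower bounds use full batches, and their constants are not optimized.

Two questions about clipping remain open. We do not know whether the iterated logarithm in Proposition 4 is necessary. Also, Proposition 5(b) uses a rule other than clipping, so clipping may admit a better bound on domains much smaller than $C\tau$.

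## A Instability and Bias of Clipping

This appendix proves Proposition 1. The rescaling $f\mapsto(C^2/M)f(Mx/C)$ reduces the claim to $C=M=1$, $L>1$ and $\eta\le2$. Write $x=(u,y)$, take $x_0=0$, and set
$$\kappa=\min\Big\{1,\frac{L-1}2\Big\},\qquad p=10^{-8}\kappa^4,\qquad q=\frac{p\kappa^2}{96}.$$
Assume $\tau\ge(6/q)\ln(1+n)$ and $n\ge(32/q)^2$.

### A.1 The losses

Let $r(s)=\frac\kappa2\big(1+\max\{-1,\min\{1,s\}\}\big)$. Define
$$f_{a,a'}(u,y)=au+\int_0^{au+a'y}r(s)\,ds\quad(a,a'\in\{\pm1\}),\qquad f_\pm(u,y)=\mp Lu,\qquad f_0=0.$$
Give each $f_{a,a'}$ probability $p/4$ and each of $f_\pm$ probability $(1-p)/2$. The loss $f_0$ is used only in Appendix A.3.

With $r=r(au+a'y)\in[0,\kappa]$, the gradient of $f_{a,a'}$ is $(a(1+r),a'r)$. Its norm $N(r)=\sqrt{(1+r)^2+r^2}$ lies in $[1,1+\sqrt2\kappa]\subseteq[1,L]$. All the losses are convex, $L$-Lipschitz and $1$-smooth, and they vanish at $0$.

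The clipped gradient of $f_{a,a'}$ is $(a\phi(r),a'\psi(r))$, where $\phi=(1+r)/N$ and $\psi=r/N$. For $r\in[0,1]$,
$$\phi'(r)=-\frac r{N^3}\le-\frac r{12},\qquad\psi'(r)=\frac{1+r}{N^3}\in[0,1].$$
Put $P(s)=\phi(r(-s))-\phi(r(s))$ and $Q(s)=\psi(r(s))-\psi(r(-s))$. Both functions are odd and nondecreasing, and $Q$ is $1$-Lipschitz. For $s\ge0$,
$$P(s)\ge\frac{r(s)^2-r(-s)^2}{24}=\frac{\kappa^2}{24}\min\{s,1\}.\tag{2}$$
The average of the four clipped gradients is
$$G(u,y)=\tfrac14\big(-P(u+y)-P(u-y),\ \ Q(u+y)-Q(u-y)\big).$$
Its second coordinate equals $\lambda y$ for some $\lambda=\lambda(u,y)\in[0,1/2]$.

### A.2 Escape from the origin

Denote the empirical frequencies of the losses by $\hat p$. For a number $p'\in[p,1]$, put
$$\xi=\hat p_+-\hat p_-,\qquad\zeta=\sum_{a,a'}|\hat p_{a,a'}-p'/4|.$$
The update takes the form
$$x_{t+1}=x_t+\eta\big((\xi,0)-p'G(x_t)+e_t\big),\qquad\|e_t\|\le\zeta.\tag{3}$$
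We claim that
$$\xi\ne0\ \text{ and }\ \zeta\le|\xi|/2\quad\Longrightarrow\quad\operatorname{sign}(\xi)\,u_T\ge q\tau/2.\tag{4}$$

By reflection in $u$, we may assume $\xi>0$, so that $\xi\ge1/n$. Suppose $|y_t|\le u_t$. Then both numbers $u_t\pm y_t$ are nonnegative, and one of them is at least $u_t$. Equations (2) and (3) give
$$|y_{t+1}|\le|y_t|+\frac{\eta\xi}2,\qquad u_{t+1}\ge u_t+\frac{\eta\xi}2+\eta q\min\{u_t,1\}.$$
By induction, $|y_t|\le u_t$ and these inequalities hold for all $t$.

Until $u_t$ reaches $1$, we have $u_t\ge\frac\xi{2q}\big((1+\eta q)^t-1\big)$. It therefore reaches $1$ within $\lceil2\ln(1+n)/(\eta q)\rceil\le T/2$ steps. Each later step adds at least $\eta q$, which proves (4).

### A.3 Uniform stability

Take $\lfloor n/8\rfloor$ copies of each $f_{a,a'}$ and one copy of $f_+$, and fill the sample with $f_0$. Form a neighboring sample by replacing $f_+$ with $f_-$.

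With $p'=4\lfloor n/8\rfloor/n\ge p$, the two samples have $\zeta=0$ and $\xi=\pm1/n$. By (4), their final $u$-coordinates differ by at least $q\tau$. The values of $f_+$ at the two outputs thus differ by at least $qL\tau$.

### A.4 Expected gap

Now draw $S$ i.i.d. and take $p'=p$. Then
$$\operatorname{gap}_S(x_T)\ge L\xi u_T-L\zeta\|x_T\|,\qquad\|x_T\|\le\tau(p+|\xi|+\zeta).$$
If $\zeta\le|\xi|/2$, then (4) gives $\xi u_T\ge|\xi|q\tau/2$. Otherwise, $\xi u_T\ge-2\zeta\|x_T\|$ and $|\xi|-2\zeta<0$. In both cases,
$$\frac{\operatorname{gap}_S(x_T)}{L\tau}\ge\frac q2\big(|\xi|-2\zeta\big)-3\zeta\big(p+|\xi|+\zeta\big).$$

We have $\mathbb E\zeta^2\le4p/n$, $\mathbb E\xi^2=(1-p)/n$ and $\mathbb E\xi^4\le3/n^2$. Hölder's inequality gives
$$\mathbb E|\xi|\ge\frac{(\mathbb E\xi^2)^{3/2}}{(\mathbb E\xi^4)^{1/2}}\ge\frac1{2\sqrt n}.$$
By Cauchy–Schwarz and the choice of $p$,
$$\frac{\mathbb E\operatorname{gap}_S(x_T)}{L\tau}\ge\frac{q(1/2-4\sqrt p)}{2\sqrt n}-\frac{6p^{3/2}}{\sqrt n}-\frac{6\sqrt p+12p}n\ge\frac q{16\sqrt n}-\frac1n\ge\frac q{32\sqrt n}.\qquad\blacksquare$$

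## B Gaussian Width under Nonexpansive Steps

### B.1 A Gaussian shift inequality

> **Lemma 1.** Let $y_1,\dots,y_N$ be distinct points. Let $u_1,\dots,u_N$ satisfy $\|u_j\|\le v$ and $\langle u_j-u_k,y_j-y_k\rangle\ge0$ for all $j,k$. Let $J$ be the almost surely unique index that maximizes $\langle\gamma,y_j\rangle$. Then for $s\ge0$,
> $$\mathbb E\,e^{-s\langle\gamma,u_J\rangle}\le e^{s^2v^2/2}.$$

*Proof.* The cones $V_j=\{g:\langle g,y_j-y_k\rangle>0\text{ for all }k\ne j\}$ partition the space up to a null set.

Their translates $V_j+su_j$ are also pairwise disjoint. Indeed, suppose $g+su_j=g'+su_k$ with $g\in V_j$, $g'\in V_k$ and $j\ne k$. Then
$$0<\langle g-g',y_j-y_k\rangle=-s\langle u_j-u_k,y_j-y_k\rangle\le0,$$
a contradiction.

Completing the square in the Gaussian density gives
$$\mathbb E\big[e^{-s\langle\gamma,u_j\rangle}\mathbf 1\{\gamma\in V_j\}\big]=e^{s^2\|u_j\|^2/2}\,\Pr(\gamma\in V_j+su_j).$$
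Sum over $j$. By disjointness, the probabilities on the right sum to at most $1$. $\blacksquare$

### B.2 Proof of Proposition 2

First let $A$ be finite. Put $m(x)=(x+\Phi(x))/2$ and $e(x)=(x-\Phi(x))/2$. For $\theta\in[0,\pi]$, define
$$P_\theta(x)=\big(m(x)+\cos\theta\,e(x),\ \sin\theta\,e(x)\big)\in\mathbb R^{2d},\qquad u_\theta(x)=-\partial_\theta P_\theta(x).$$
Then $P_0(x)=(x,0)$, $P_\pi(x)=(\Phi(x),0)$ and $\|u_\theta(x)\|\le\delta/2$. For $0<\theta<\pi$, the map $P_\theta$ is injective, because its value determines $e(x)$ and $m(x)$. Moreover,
$$\begin{aligned}\big\langle u_\theta(x)-u_\theta(x'),P_\theta(x)-P_\theta(x')\big\rangle&=\sin\theta\,\big\langle e(x)-e(x'),m(x)-m(x')\big\rangle\\&=\frac{\sin\theta}4\big(\|x-x'\|^2-\|\Phi(x)-\Phi(x')\|^2\big)\ge0.\end{aligned}$$
Thus Lemma 1 applies at each $\theta\in(0,\pi)$, with $v=\delta/2$.

Let $\tilde\gamma=(\gamma,\gamma')$ be standard Gaussian in $\mathbb R^{2d}$, and put $H(\theta)=\max_{x\in A}\langle\tilde\gamma,P_\theta(x)\rangle$. This function is Lipschitz in $\theta$, and $H(\pi)-H(0)=h_{\Phi(A)}(\gamma)-h_A(\gamma)$.

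By Fubini's theorem, almost surely the maximizer $x_\theta$ is unique for almost every $\theta$. At such $\theta$, we have $H'(\theta)=-\langle\tilde\gamma,u_\theta(x_\theta)\rangle$. Jensen's inequality and Lemma 1 give
$$\mathbb E\,e^{s(H(\pi)-H(0))}\le\frac1\pi\int_0^\pi\mathbb E\,e^{s\pi H'(\theta)}\,d\theta\le e^{\pi^2s^2\delta^2/8}.$$

For general bounded $A$, take increasing finite subsets $A_k$ whose union is dense in $A$. Since $\Phi$ is continuous, $h_{A_k}\to h_A$ and $h_{\Phi(A_k)}\to h_{\Phi(A)}$ pointwise. Fatou's lemma completes the proof. $\blacksquare$

### B.3 One reweighted step

> **Lemma 2.** Let $A$ be nonempty and bounded. For $j=1,\dots,N$, let $\Phi_j$ be nonexpansive on a subset $E_j\subseteq A$ and move no point by more than $\delta$. Let $A'$ consist of all points
> $$x+\sum_{j:\,x\in E_j}w_j\big(\Phi_j(x)-x\big),\qquad x\in A,\quad0\le w_j\le\beta,\quad\sum_jw_j\le1.$$
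> Then
> $$W(A')\le W(A)+\frac{\pi\delta}{\sqrt2}\sqrt{\ln(1+\beta N)}.$$

*Proof.* Discard any empty $E_j$, and put $Y_j=h_{\Phi_j(E_j)}(\gamma)-h_{E_j}(\gamma)$. For $x\in E_j$,
$$\langle\gamma,\Phi_j(x)\rangle\le h_{E_j}(\gamma)+Y_j\le h_A(\gamma)+Y_j.$$
A point $x'\in A'$ is a convex combination of $x$ and the points $\Phi_j(x)$. Setting $w_j=0$ when $x\notin E_j$, we obtain $\langle\gamma,x'\rangle\le h_A(\gamma)+\sum_jw_jY_j$.

For $s>0$, convexity of the exponential gives
$$e^{s\sum_jw_jY_j}\le\Big(1-\sum_jw_j\Big)+\sum_jw_je^{sY_j}\le1+\beta\sum_je^{sY_j}.$$
The last expression does not depend on $x'$. Take the supremum over $x'$, then apply Jensen's inequality and Proposition 2:
$$W(A')-W(A)\le\frac1s\ln\Big(1+\beta Ne^{\pi^2s^2\delta^2/8}\Big)\le\frac{\ln(1+\beta N)}s+\frac{\pi^2s\delta^2}8.$$
Optimizing over $s$ proves the claim. $\blacksquare$

## C From Width to Generalization

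We use two standard inequalities.

- **Sudakov–Fernique.** If centered separable Gaussian processes satisfy $\mathbb E(X_x-X_{x'})^2\le\mathbb E(Y_x-Y_{x'})^2$ for all $x,x'$, then $\mathbb E\sup X\le\mathbb E\sup Y$. In particular, $W(\Pi_K(A))\le W(A)$.
- **Bounded differences.** If a function $Y$ of $n$ independent variables changes by at most $a$ when one variable changes, then $\mathbb Ee^{s(Y-\mathbb EY)}\le e^{ns^2a^2/8}$.

Throughout this appendix we condition on the batches.

### C.1 Symmetrization

Let $S'=(z_1',\dots,z_n')$ be an independent copy of $S$. For $\epsilon\in\{\pm1\}^n$, let $S^\epsilon$ use $z_i$ when $\epsilon_i=1$ and $z_i'$ otherwise. Let $\mathcal G(S)$ be a sample-dependent set of models, and put
$$U=\bigcup_\epsilon\mathcal G(S^\epsilon),\qquad\Gamma=\sup_{x\in\mathcal G(S)}\operatorname{gap}_S(x).$$

> **Lemma 3.** Suppose that for all $S,S'$, the set $U$ has width at most $\bar W$ and lies within distance $R$ of $x_0$. Then $\mathbb E\Gamma\le\sqrt{2\pi}L\bar W/\sqrt n$. With probability at least $1-e^{-\nu}$, $\Gamma$ is at most this bound plus $3LR\sqrt{\nu/n}$. The same holds with $-\operatorname{gap}_S$ in place of $\operatorname{gap}_S$.

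*Proof.* Center the losses so that $f(x_0,z)=0$. Put
$$\ell_i(x)=f(x,z_i')-f(x,z_i),\qquad Y=\sup_{x\in U}\frac1n\sum_i\epsilon_i\ell_i(x),$$
where the signs are independent and uniform.

We have $\Gamma\le\mathbb E_{S'}\sup_{x\in U}\frac1n\sum_i\ell_i(x)$. Exchanging $z_i$ and $z_i'$ preserves both $U$ and the joint law of the samples, and it changes the sign of $\ell_i$. Jensen's inequality therefore gives
$$\mathbb E\chi(\Gamma)\le\mathbb E\chi(Y)\qquad\text{for every convex nondecreasing }\chi.\tag{5}$$

Fix $S,S'$, and let $g_1,\dots,g_n$ be independent standard Gaussians. Each $\ell_i$ is $2L$-Lipschitz. Using $\mathbb E|g_i|=\sqrt{2/\pi}$ and Jensen's inequality, and then Sudakov–Fernique,
$$\mathbb E_\epsilon Y\le\sqrt{\frac\pi2}\;\mathbb E_g\sup_{x\in U}\frac1n\sum_ig_i\ell_i(x)\le\sqrt{\frac\pi2}\,\frac{2L}{\sqrt n}\,\bar W=:\mu.$$
With (5), this proves the bound in expectation.

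Changing one sign changes $Y$ by at most $4LR/n$. Bounded differences and (5) give $\mathbb Ee^{s\Gamma}\le\exp(s\mu+2s^2L^2R^2/n)$ for $s\ge0$. Chernoff's bound then gives $\Gamma\le\mu+LR\sqrt{8\nu/n}$ with probability at least $1-e^{-\nu}$. Replacing $\ell_i$ by $-\ell_i$ handles the other sign. $\blacksquare$

### C.2 Proof of Proposition 3

Fix $S,S'$ and set $A_0=\{x_0\}$. Given $A_t$, form $A_t'$ as in Lemma 2 from the $2b$ maps
$$x\mapsto x-\eta_t\nabla f(x,z),\qquad z\in\{z_i,z_i'\},\quad i\in I_t,$$
each defined on all of $A_t$, with $\beta=B/b$ and $\delta=\eta_tL$. These maps are nonexpansive, because the losses are convex and $M$-smooth and $\eta_t\le2/M$. Set $A_{t+1}=\Pi_K(A_t')$.

By induction, $A_t$ contains the $t$-th iterate for every sample $S^\epsilon$ and every admissible choice of weights. Zero weights are allowed, so $A_t\subseteq A_{t+1}$. For $\mathcal G=\mathcal H$, it follows that $U\subseteq\operatorname{conv}(A_T)$.

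Convex hulls preserve width, and projections do not increase it. Summing Lemma 2 over the steps gives
$$W(U)\le\frac\pi{\sqrt2}L\tau\sqrt{\ln(1+2B)}.$$
Apply Lemma 3 with $R=L\tau$. The resulting constant is $\pi^{3/2}<6$. $\blacksquare$

### C.3 Proof of Proposition 4

Let $m=\lfloor\log_2(L/C)\rfloor$. Repeat the construction above, now using $m+1$ maps for each of the $2b$ examples:
$$\Phi_{z,k}(x)=x-2^{-k}\eta_t\nabla f(x,z)\quad\text{on}\quad E_{z,k}=\{x\in A_t:2^{-k}\|\nabla f(x,z)\|\le2C\},\qquad0\le k\le m.$$
These maps are nonexpansive and move no point by more than $\delta=2C\eta_t$. Take $\beta=1/b$, so that $\beta N=2(m+1)$.

We check that $A_t'$ contains every clipped step from $A_t$. At a point $x$, the clipping factor $\omega=\min\{1,C/\|\nabla f(x,z)\|\}$ lies in $[C/L,1]$. Choose $k\in\{0,\dots,m\}$ with $\omega\le2^{-k}<2\omega$. Then $x\in E_{z,k}$, and
$$-\frac{\eta_t\omega}b\nabla f(x,z)=\frac{2^k\omega}b\big(\Phi_{z,k}(x)-x\big),\qquad\frac{2^k\omega}b\le\frac1b.$$
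A clipped step uses $b$ such terms, so its weights sum to at most $1$.

For $\mathcal G=\mathcal H_C$, we obtain $W(U)\le\sqrt2\,\pi C\tau\sqrt{\ln(3+2m)}$. Apply Lemma 3 with $R=C\tau$, and note that $2\pi^{3/2}<12$. $\blacksquare$

## D Lower Bounds for Arbitrary Weights

This appendix proves Proposition 5. By the rescaling $f\mapsto L^2f(x/L)$, we may assume $L=1$. Take $x_0=0$. Below, $c$ denotes a positive absolute constant whose value may change.

### D.1 A common construction

Fix integers $m\ge1$ and $N\ge2$, and a radius $r$, such that
$$N\le2B,\qquad mN\le\frac n{128},\qquad\frac8M\le r\le\frac\tau{8\sqrt m}.\tag{6}$$
Let $\mathcal C\subseteq[N]^m$ contain at least two words, any two of which agree in at most $3m/4$ positions. For $s\in\mathcal C$, define the unit vector $v_s=m^{-1/2}\sum_{l=1}^me_{l,s_l}$ in $\mathbb R^{m\times N}$.

**Losses.** An example is equally likely to be of either of two kinds.

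- A *mover* has loss $-x_{l,j}$, where $(l,j)$ is uniform on $[m]\times[N]$.
- A *probe* draws a uniformly random function $\sigma:\mathcal C\to\{0,1\}$. Its loss is the Moreau envelope
$$\varphi_\sigma(x)=\min_{x'}\Big\{\max_{s\in\mathcal C}\sigma(s)\big(\langle v_s,x'\rangle-\tfrac34r\big)_++\tfrac M2\|x-x'\|^2\Big\}.$$

All these losses are convex, $1$-Lipschitz and $M$-smooth, and they vanish at $0$.

**Weights.** Let $n_2$ be the number of probes. Unless $n/4\le n_2\le n/2$, set all weights to zero, which gives gap zero. The event $n/4\le n_2\le n/2$ has probability at least $1/3$. From now on, condition on any assignment of kinds to the indices for which it holds.

Choose $s^*\in\mathcal C$, using only the probes, to maximize
$$Z_s=\sum_{i\text{ probe}}\big(\tfrac12-\sigma_i(s)\big).$$
Let $k_l$ count the movers with coordinate $(l,s^*_l)$, and call $l$ *good* if $k_l\ge n/(4mN)$. For each good $l$, divide a total weight $r/(\tau\sqrt m)\le1/(8m)$ equally among these movers. Give all other examples weight zero.

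The weights sum to at most $1/8$, and each is at most $N/(2n)\le B/n$. Using them at every step, the iterates stay in the ball of radius $r$ and end at
$$x_T=\frac r{\sqrt m}\sum_{l\text{ good}}e_{l,s_l^*}.$$

**Probe values.** For $s\ne s^*$ and $a\ge0$, we have $\langle v_s,x_T-av_{s^*}\rangle\le3r/4$. It follows that $\varphi_\sigma(x_T)=\sigma(s^*)H$, where
$$H=\min_{a\ge0}\Big\{\big(\langle v_{s^*},x_T\rangle-\tfrac34r-a\big)_++\tfrac M2a^2\Big\}\ge0.$$
For the lower bound, keep only $s^*$ in the maximum. For the upper bound, take $x'=x_T-av_{s^*}$. If at least $7m/8$ positions are good, then $H\ge r/8-1/(2M)\ge r/16$.

**The gap.** Given the probes, each $k_l$ is binomial with mean $\mu=(n-n_2)/(mN)\ge n/(2mN)\ge64$. Direct calculation gives
$$\begin{aligned}n\operatorname{gap}_S(x_T)&=\frac r{\sqrt m}\sum_{l\text{ good}}\Big(k_l-\frac n{2mN}\Big)+H\Big(\frac n4-\sum_{i\text{ probe}}\sigma_i(s^*)\Big)\\&\ge\frac r{\sqrt m}\sum_{l\text{ good}}(k_l-\mu)+HZ_{s^*}.\end{aligned}$$
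The sum in the last line has nonnegative expectation, since being good is an increasing function of $k_l$.

By Chebyshev's inequality, a position fails to be good with probability at most $4/\mu\le1/16$. By Markov's inequality, at least $7m/8$ positions are good with probability at least $1/2$. Hence $\mathbb EH\ge r/32$. The conditional law of $H$ does not depend on the probes, so $H$ is independent of $Z_{s^*}$.

We use the standard fact that the maximum of $Q\ge2$ independent sums of $k$ uniform signs has expectation at least $c\min\{k,\sqrt{k\ln Q}\}$. Since $\ln|\mathcal C|\le mN\le n_2$ and $n_2\ge n/4$, it gives $\mathbb EZ_{s^*}\ge c\sqrt{n\ln|\mathcal C|}$. Removing the conditioning, we conclude that
$$\mathbb E\operatorname{gap}_S(x_T)\ge cr\sqrt{\frac{\ln|\mathcal C|}n}.\tag{7}$$

### D.2 Choice of parameters

**Case (a): Unconstrained domain.** Take
$$m=1,\qquad N=\min\{\lfloor2B\rfloor,\lfloor n/128\rfloor\},\qquad\mathcal C=[N],\qquad r=\tau/8.$$
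Condition (6) holds. Since $B\le n$ and $n\ge256$, we have $\ln N\ge c\ln(1+2B)$. Equation (7) proves part (a).

**Case (b): Bounded domain.** Take
$$N=2,\qquad m=\min\{\lceil\tau^2/D^2\rceil,\lfloor n/256\rfloor\},\qquad r=\tfrac18\min\{D,\tau/\sqrt m\}.$$
Then $r\ge\min\{D,\tau\}/(8\sqrt2)\ge8/M$, so (6) holds. Also $r\le D$, so the projection is never active.

By Hoeffding's inequality, a Hamming ball of radius $m/4$ contains at most a fraction $e^{-m/8}$ of all binary words. Greedy selection therefore gives a code with $\ln|\mathcal C|\ge m/8$. Finally, $r\sqrt m\ge c\min\{\tau,D\sqrt n\}$, and (7) proves part (b). $\blacksquare$

## E Nonsmooth Losses

This appendix proves Proposition 6. Consider any run of Eq. (1), with weights $w_{t,i}$ and subgradients $g_{t,i}\in\partial f(x_t,z_i)$. Define a second sequence with the same weights:
$$y_0=x_0,\qquad y_{t+1}=\Pi_K\Big(y_t+\sum_{i\in I_t}w_{t,i}(p_{t,i}-y_t)\Big),\qquad p_{t,i}=\operatorname{prox}_{\eta_tf(\cdot,z_i)}(y_t).$$
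These proximal maps are nonexpansive and move no point by more than $\eta_tL$. The proof in Appendix C.2 used only these two properties of the gradient steps. Hence the bounds of Proposition 3 hold for the convex hull of all possible $y_t$.

Write $p_{t,i}=y_t-\eta_t\tilde g_{t,i}$, where $\tilde g_{t,i}\in\partial f(p_{t,i},z_i)$. Monotonicity of the subdifferential gives
$$\langle g_{t,i}-\tilde g_{t,i},x_t-y_t\rangle\ge-\eta_t\langle g_{t,i}-\tilde g_{t,i},\tilde g_{t,i}\rangle\ge-\frac{\eta_tL^2}4.$$
The weights sum to at most $1$ and the projection is nonexpansive, so
$$\|x_{t+1}-y_{t+1}\|^2\le\|x_t-y_t\|^2+\tfrac12\eta_t^2L^2+4\eta_t^2L^2.$$

Every convex combination of iterates $x_t$ is therefore within distance $L(\frac92\sum_t\eta_t^2)^{1/2}$ of the corresponding combination of the $y_t$. Since $\operatorname{gap}_S$ is $2L$-Lipschitz, the two gaps differ by at most $5L^2(\sum_t\eta_t^2)^{1/2}$. $\blacksquare$
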